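\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,bm,mathtools,cite}
\usepackage[margin=1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\x}{\bm{x}}
\newcommand{\M}{\bm{M}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\G}{\bm{G}}
\newcommand{\HH}{\bm{H}}
\newcommand{\LL}{\bm{L}}
\newcommand{\OO}{\bm{O}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\PP}{\bm{\Pi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{How Many Triplets Survive Safe Screening?\\ Tight Bounds for Distance Metric Learning}
\author{Claude}
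\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Safe triplet screening deletes triplets from a metric learning problem without changing its optimum, but it comes with no bound on how many triplets remain.
We determine this number for the hinge loss.
For almost every dataset in $\RR^d$, an optimal metric of rank $r$ has $O((d-r+1)r^2d^2)$ triplets that cannot be screened, whatever the number $n$ of instances.
For every $r$, this order is attained on an open set of datasets.
The generic worst case is therefore $\Theta(d^5)$, although the metric has only $\Theta(d^2)$ parameters.
After a small Gaussian perturbation of arbitrary data, any safe sphere of inverse polynomial radius already leaves only $O(r^2d^3)\le O(d^5)$ of the cubically many triplets, along the whole regularization path.
This holds even though individual margins can remain doubly exponentially small after the perturbation.
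Finally, for moderate dimension and regularization, we obtain such a reduced problem, with a certificate, from a constant number of passes over the $n^2$ pairs.
\end{abstract}

\section{Introduction}

\emph{Distance metric learning} fits the positive semi-definite matrix $\M\in\RR^{d\times d}$ of a Mahalanobis distance
\[
 d_{\M}^2(\x_i,\x_j)\coloneqq(\x_i-\x_j)^\top\M(\x_i-\x_j)
\]
to labeled data.
In the large margin formulation \cite{weinberger}, the loss has one term for each \emph{triplet} $(i,j,l)$ in which $j$ shares the label of $i$ and $l$ does not.
The term is zero when $d^2_{\M}(\x_i,\x_l)-d^2_{\M}(\x_i,\x_j)\ge1$.
The main computational obstacle is that $n$ instances generate up to about $n^3/4$ such terms.

Yoshida, Takeuchi and Karasuyama \cite{yoshida} attacked this obstacle by \emph{safe triplet screening}.
They enclose the optimal metric in a sphere, and eliminate every triplet whose loss is zero or linear on the entire sphere.
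Their experiments show high screening rates.
Their theory guarantees that nothing is removed by mistake, but it does not guarantee that anything is removed.
We ask how small the remaining problem is, and what it costs to get there.

Safe screening began with features of the LASSO \cite{ghaoui} and samples of the SVM \cite{ogawa}; see \cite{nguyen,tran} for recent developments.
The standard guarantee is eventual identification: as the sphere shrinks, only the constraints that are active at the optimum survive \cite{ndiaye}.
In those models few constraints are active, because the data are in general position \cite{tibshirani}.
Likewise, a semi-definite program with generic constraint matrices has at most $rd$ active constraints at a solution of rank $r$ \cite{aho}.
This reasoning fails for triplets, whose constraint matrices are \emph{never} in general position.
For example, if $(i,j,l)$, $(i,j,l')$ and $(i,j',l)$ are on the margin, then so is $(i,j',l')$.
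Sampling methods (e.g., \cite{alishahi}) do produce problems of bounded size, but they change the optimum.
To our knowledge, no nontrivial bound on the number of surviving triplets was known.
Our contributions are the following:
\begin{itemize}
\item \emph{The limit of screening.} For generic data, the largest possible number of triplets on the margin of a rank $r$ optimum is $\Theta((d-r+1)r^2d^2)$, for every $1\le r\le d$ (Theorem~\ref{thm:support}). Compared with the count $rd$ above, the triplet structure squares the answer, and rank deficiency multiplies it by $d-r+1$.
\item \emph{A guarantee for the existing rules.} For perturbed data, the number of survivors has a bound that decreases linearly with the radius of the sphere, and it is $O(r^2d^3)$ at an inverse polynomial radius (Theorem~\ref{thm:survivor}). This cannot be proved by bounding margins from below, since they can stay doubly exponentially small (Theorem~\ref{thm:margin}).
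\item \emph{Reaching the bound without enumerating triplets.} Alternating screening with sampling yields a certified reduced problem of that size in a few passes over the pairs (Theorem~\ref{thm:alg}).
\end{itemize}

Several of our tools come from other areas.
Arguments by algebraic independence are standard in rigidity theory \cite{connelly}.
The perturbation model is that of smoothed analysis \cite{spielman}, and our level-by-level concentration argument follows the idea of Kim and Vu \cite{kimvu}.
The small margin example combines Khachiyan's repeated squaring (see \cite{pataki}) with rigid unit distance graphs \cite{maehara}.
The algorithm uses the scheme of sampling, aggregating and verifying of Portnoy and Koenker \cite{portnoy}, the evaluation of pairwise hinge losses by sorting \cite{joachims}, and stochastic subgradient steps as in \cite{pegasos}.

\subsection*{Notation}
Let $[n]\coloneqq\{1,\ldots,n\}$.
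We write $\|\cdot\|$ for the Euclidean norm, and $\ip{\cdot}{\cdot}$ and $\|\cdot\|_F$ for the standard inner product and the Frobenius norm.
The projection of a symmetric matrix $\bm A$ onto the cone $\{\M\succeq\OO\}$ is $[\bm A]_+$.
The letter $r$ is a rank and $\rho$ is a radius.
The constant $C$ and the constants in $O(\cdot)$ and $\poly(\cdot)$ are absolute.
Running times count arithmetic operations, with $O(d^3)$ charged for an eigenvalue decomposition.

\section{Distance Metric Learning}

We recall the problem and the screening rule of \cite{yoshida}.

\subsection{Primal Problem}

Let $\x_1,\ldots,\x_n\in\RR^d$ have labels $y_1,\ldots,y_n$, where $n\ge3$, and let
\[
 \cT\coloneqq\{(i,j,l)\mid i\ne j,\ y_i=y_j\ne y_l\}.
\]
In a triplet $t=(i,j,l)$ we call $i$ the \emph{anchor}, $j$ the \emph{target} and $l$ the \emph{impostor}.
Put $\HH_t\coloneqq(\x_i-\x_l)(\x_i-\x_l)^\top-(\x_i-\x_j)(\x_i-\x_j)^\top$, so that
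\begin{equation}\label{eq:H}
 \ip{\HH_t}{\M}=d_{\M}^2(\x_i,\x_l)-d_{\M}^2(\x_i,\x_j)=(\x_j-\x_l)^\top\M(2\x_i-\x_j-\x_l).
\end{equation}
For $\lambda>0$ and the hinge loss $\ell(z)=\max\{0,1-z\}$, the problem is
\[
 \min_{\M\succeq\OO}\ P_\lambda(\M)\coloneqq\sum_{t\in\cT}\ell(\ip{\HH_t}{\M})+\frac\lambda2\|\M\|_F^2.
\]
Its unique solution is $\M^\star$.
Comparing with $\M=\OO$ gives $\|\M^\star\|_F^2\le2|\cT|/\lambda\le n^3/\lambda$.

Let $\cL(\M)$, $\cC(\M)$ and $\cR(\M)$ consist of the triplets for which $\ip{\HH_t}{\M}$ is less than, equal to and greater than $1$.
At $\M^\star$ we write $\cL^\star,\cC^\star,\cR^\star$, and we call the members of $\cC^\star$ \emph{support triplets}.
By the KKT condition, $\M\succeq\OO$ is optimal if
\begin{equation}\label{eq:kkt}
 \lambda\M=\sum_{t\in\cL(\M)}\HH_t+\sum_{t\in\cC(\M)}\alpha_t\HH_t+\bm\Gamma
 \quad\text{for some }\alpha_t\in[0,1],\ \bm\Gamma\succeq\OO\text{ with }\bm\Gamma\M=\OO.
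\end{equation}

\subsection{Reduced Problem}

Disjoint sets $\hat\cL,\hat\cR\subseteq\cT$ determine the \emph{survivors} $\cU\coloneqq\cT\setminus(\hat\cL\cup\hat\cR)$, the matrix $\G\coloneqq\sum_{t\in\hat\cL}\HH_t$, and the reduced objective
\[
 \tilde P_\lambda(\M)\coloneqq\sum_{t\in\cU}\ell(\ip{\HH_t}{\M})+|\hat\cL|-\ip{\G}{\M}+\frac\lambda2\|\M\|_F^2.
\]
We always have $\tilde P_\lambda\le P_\lambda$.
The screening is \emph{safe} if $\hat\cL\subseteq\cL^\star$ and $\hat\cR\subseteq\cR^\star$.
Then the two objectives agree near $\M^\star$, and so they have the same minimizer.
Every safe screening satisfies $\cU\supseteq\cC^\star$.

Given a sphere $\|\M^\star-\Q\|_F\le\rho$, the \emph{sphere rule} keeps only the triplets with $|\ip{\HH_t}{\Q}-1|\le\rho\|\HH_t\|_F$.
Strong convexity provides such a sphere around every $\Q\succeq\OO$:
\begin{equation}\label{eq:dgb}
 \|\M^\star-\Q\|_F^2\le2\bigl(P_\lambda(\Q)-P_\lambda(\M^\star)\bigr)/\lambda.
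\end{equation}
Replacing $P_\lambda(\M^\star)$ by a dual value gives the duality gap bound of \cite{yoshida}.

\section{Number of Surviving Triplets}

We first count the support triplets, and then the survivors of a sphere of positive radius.
Some assumption on the data is needed.
If $d=1$, one class sits at $0$, another sits at $1$ and $\lambda\le|\cT|$, then $\M^\star=1$ and $\cC^\star=\cT$.

Our upper bounds hold for all matrices $\M$ at once.
They therefore also cover learning from any subset of $\cT$, including data dependent subsets such as nearest neighbor triplets.

\subsection{Support Triplet Bound}

A dataset is \emph{generic} if its $nd$ coordinates are algebraically independent over $\QQ$.
All datasets outside a set of measure zero are generic.

\begin{theorem}[Support Triplet Bound]\label{thm:support}
Let $1\le r\le d$.
\begin{enumerate}
\item[(i)] For a generic dataset, any labels and any $\M\succeq\OO$ of rank $r$,
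\[
 |\cC(\M)|\le14\,(d-r+1)\,r^2d^2,
\]
and these triplets involve at most $3rd$ instances.
\item[(ii)] For every $\lambda>0$, there are a number $n$, labels, and a nonempty open set of datasets on which $\rank\M^\star=r$ and
\[
 |\cC^\star|\ge\tfrac1{32}\,(d-r+1)\,r^2d^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Put $K\coloneqq rd$ and $k\coloneqq d-r$, and call the members of $\cC(\M)$ \emph{ties}.

\emph{A budget.}
Since $\M=\LL^\top\LL$ with $\LL\in\RR^{r\times d}$, the field $F$ generated by the entries of $\M$ has transcendence degree at most $K$ over $\QQ$.
Order the instances arbitrarily.
Let $F_v$ be generated over $F$ by the coordinates of the instances before $v$, and let $\delta_v\coloneqq d-\operatorname{trdeg}(F_v(\x_v)/F_v)$.
Transcendence degree is additive in towers and the dataset is generic, so
\begin{equation}\label{eq:budget}
 \textstyle\sum_v\delta_v\le K\quad\text{for every ordering.}
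\end{equation}
If a nonzero polynomial over $F_v$ vanishes at $\x_v$, then $\delta_v\ge1$.
If $c$ such polynomials have linearly independent gradients at $\x_v$, then $\delta_v\ge c$.
Indeed, the $F_v$-derivations $D$ of $F_v(\x_v)$ form a space of dimension $d-\delta_v$ \cite[Chapter VIII]{lang}, and each is determined by the vector $D\x_v$, which is orthogonal to those gradients.

\emph{Few instances.}
The equation of a tie is a nonzero polynomial in any one of its instances when the other two are fixed.
For the target and the impostor its quadratic part is $\mp\M$.
For the anchor its linear part is $2\M(\x_j-\x_l)$, which is nonzero by \eqref{eq:H}.
Let $V$ be the set of instances that occur in ties.
Cover $V$ greedily by ties, each containing a new instance, and order the instances by first appearance.
The last new instance of each chosen tie has $\delta_v\ge1$.
Hence $|V|\le3K$.

\emph{Few independent directions.}
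The \emph{tie graph} of $i$ is the bipartite graph with an edge $\{j,l\}$ for each tie $(i,j,l)$.
Let $N(i)$ be its set of non-isolated vertices, and define
\[
 c_i\coloneqq\dim\operatorname{span}\{\M(\x_j-\x_l)\mid(i,j,l)\in\cC(\M)\},\qquad
 c'_v\coloneqq\dim\operatorname{span}\{\M(\x_v-\x_i)\mid v\in N(i)\}.
\]
For each $i$, choose $c_i$ ties with anchor $i$ whose gradients in $\x_i$ are independent.
In a uniformly random ordering, $i$ is the last instance of each of them with probability $1/3$, so $\mathbb E\delta_i\ge c_i/3$.
A tie with anchor $i$ that contains $v\neq i$ has gradient $\pm2\M(\x_v-\x_i)$ in $\x_v$, so in the same way $\mathbb E\delta_v\ge c'_v/3$.
By \eqref{eq:budget},
\[
 \textstyle\sum_ic_i\le3K,\qquad\sum_vc'_v\le3K.
\]

\emph{Counting.}
Let $f_i\coloneqq|N(i)|$ and $g_v\coloneqq|\{i\mid v\in N(i)\}|$.
By genericity, the differences of instances along a forest with at most $d$ edges are linearly independent.
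Multiplying by $\M$ loses at most $k$ dimensions.
The tie graph of $i$ contains a forest with at least $f_i/2$ edges.
Thus $f_i\le2(c_i+k)$ if $f_i\le2d$, and $c_i=r$ otherwise.
The star centered at $v$ shows likewise that $g_v\le c'_v+k$ if $g_v\le d$, and $c'_v=r$ otherwise.

Now count the pairs $(i,v)$ with $v\in N(i)$.
Those with $f_i\le2d$ number at most $2(3K+k|V|)\le6(k+1)K$.
Those with $g_v\le d$ number at most $3(k+1)K$.
The others number at most $(3K/r)^2=9d^2\le9(k+1)K$, because $d\le r(k+1)$.
Therefore
\[
 |\cC(\M)|\le\sum_i\frac{f_i^2}4\le\frac{3K}4\sum_if_i\le\frac{3K}{4}\cdot18(k+1)K\le14(k+1)K^2.\qedhere
\]
\end{proof}

Part (ii) is proved in Appendix~\ref{app:lower}.
In that construction the kernel of $\M^\star$ merges about $(d-r)/2$ distinct anchors into one point.
Around this point, $\Omega(rd)$ targets lie on one $d_{\M^\star}$-sphere and $\Omega(rd)$ impostors lie on another.
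Every combination is a support triplet, and the optimum preserves all of these coincidences when the data move.
Taking $r=\lceil d/2\rceil$ gives $\Omega(d^5)$.

\subsection{Survivor Bound}

Theorem~\ref{thm:support} does not say how small the sphere must be.
For a quantitative statement, call a dataset \emph{$\sigma$-perturbed} if
\[
 \x_i=\bar\x_i+\sigma\bm g_i,\qquad\|\bar\x_i\|\le\tfrac12,\qquad0<\sigma\le\bigl(2\sqrt d+4\sqrt{\ln n}\bigr)^{-1},
\]
where the centers $\bar\x_i$ and the labels are arbitrary but fixed, and the $\bm g_i$ are independent standard Gaussian vectors.
The norm bound is a normalization, since rescaling the data only rescales $\lambda$.
Define
\[
 N_\epsilon(\M)\coloneqq\bigl|\{t\in\cT\mid|\ip{\HH_t}{\M}-1|\le\epsilon\}\bigr|.
\]

\begin{theorem}[Survivor Bound]\label{thm:survivor}
Let the dataset be $\sigma$-perturbed, let $B\ge1$, and put $\Lambda\coloneqq100\,ndB/\sigma$.
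With probability at least $1-2/n$, all instances lie in the unit ball, and every $\M\succeq\OO$ with $\|\M\|_F\le B$ satisfies the following, where $r=\rank\M$.
\begin{enumerate}
\item[(i)] For every $\epsilon\ge0$, $\ N_\epsilon(\M)\le C\bigl(n^3\epsilon/\sigma^2+(rd\ln\Lambda)^3\bigr)$.
\item[(ii)] For $\epsilon\le\Lambda^{-32}$, $\ N_\epsilon(\M)\le Cr^2d^3$, and these triplets involve at most $21rd$ instances.
\end{enumerate}
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:survivor}.
The size of a net replaces the budget \eqref{eq:budget}.
The new difficulty in (ii) is that $\M$ can have eigenvalues at all scales.
If $s$ of them are large, we show at a coarse scale that $O(sd)$ instances are involved.
We then show at a fine scale that only $O(rd/s)$ anchors have more than $O(d^2)$ triplets.

In the unit ball $\|\HH_t\|_F\le8$, so a safe sphere of radius $\rho$ leaves at most $N_{16\rho}(\M^\star)$ triplets.
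Take $B=\max\{1,\sqrt{n^3/\lambda_{\min}}\}$.
Then Theorem~\ref{thm:survivor} applies to every safe sphere and to all $\lambda\ge\lambda_{\min}$ simultaneously.
In particular, by \eqref{eq:dgb}, \emph{once the duality gap is at most $\lambda\Lambda^{-64}/512$, only $O(r^2d^3)$ triplets survive}, where $r=\rank\M^\star$.
Placing the centers in the open set of Theorem~\ref{thm:support}(ii) and taking $\sigma$ small shows that this order is optimal for every $r\le d/2$.
For the smoothed hinge loss of width $\gamma$ used in \cite{yoshida}, the same bounds apply with $\epsilon=\gamma+16\rho$.

\subsection{Margins under Perturbation}

A common route in smoothed analysis is to show that every inactive constraint has at least inverse polynomial slack \cite{beier}.
If that were true here, Theorem~\ref{thm:survivor}(ii) at $\M^\star$ would follow from Theorem~\ref{thm:support}.
It is false.

\begin{theorem}[Doubly Exponential Margins]\label{thm:margin}
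For every sufficiently large odd $d$, there are $n\le\poly(d)$ labeled centers and $\sigma,\lambda\ge1/\poly(d)$ such that, with probability at least $1-1/n$, the $\sigma$-perturbed dataset has a triplet with
\[
 0<\ip{\HH_t}{\M^\star}-1\le2^{-2^{d/3}}.
\]
\end{theorem}

\noindent
The proof is in Appendix~\ref{app:margin}.
The metric can absorb any small perturbation of $d+1$ affinely independent instances.
Together with the semi-definite constraint, the support triplets then force these instances into an exact planar linkage that squares an angle repeatedly.
Even a sphere centered at $\M^\star$ needs a doubly exponentially small radius to remove this triplet.
Thus identifying $\cC^\star$ exactly by the sphere rule can require exponentially many digits, whereas $O(\log\Lambda)$ digits suffice to reach $O(r^2d^3)$ survivors.

\section{Sampling Based Extension of Triplet Screening}

Evaluating the sphere rule separately for every triplet takes cubic time.
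We now reach the bound of Theorem~\ref{thm:survivor} by working with pairs.

\subsection{Procedure}

A \emph{pass} with center $\Q$ and window $w$ sets $\hat\cL=\{t\mid\ip{\HH_t}{\Q}<1-w\}$ and $\hat\cR=\{t\mid\ip{\HH_t}{\Q}>1+w\}$.
These sets need not be listed.
Compute all $d^2_{\Q}(\x_i,\x_v)$ and sort the impostors of each anchor.
For each pair $(i,j)$, the sets $\hat\cL,\cU,\hat\cR$ cut this sorted list into three intervals, which binary search locates.
Their endpoints give integer weights with $\G=\sum_{i,v}\omega_{iv}(\x_i-\x_v)(\x_i-\x_v)^\top$, and this sum is evaluated by expanding the products.
A pass thus costs $O(n^2(d+\log n)+nd^2)$.
Afterwards, prefix sums of the interval lengths yield a uniform sample from $\cU$ in $O(\log n)$ time.
A pass with $w=0$ gives $P_\lambda(\Q)$ and a subgradient.

Let $B\coloneqq\max\{1,\sqrt{n^3/\lambda}\}$ and $\mathcal K\coloneqq\{\M\succeq\OO\mid\|\M\|_F\le B\}$, which contains $\M^\star$.
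Take $\Lambda$ as in Theorem~\ref{thm:survivor}, choose $\beta\ge2$, and put
\[
 W\coloneqq(d^2\ln\Lambda)^3,\qquad\rho_k\coloneqq\max\{B\beta^{-k},\,W\sigma^2/n^3\},\qquad\rho\coloneqq\Lambda^{-32}/16.
\]
Let $J$ be the first index with $\rho_J=W\sigma^2/n^3$, so that $J\le\lceil3\log_\beta\Lambda\rceil$.
Start from $\Q_0=\OO$.
\begin{description}
\item[Step 1] For $k=0,\ldots,J-1$, make a pass with center $\Q_k$ and window $16\rho_k$.
Put $m=1+\lfloor1024J|\cU|^2/(\lambda\rho_{k+1})^2\rfloor$ and $\M_0=\Q_k$.
For $s=0,\ldots,m-1$, draw $t$ uniformly from $\cU$ and set
\[
 \bm\Xi_s=-|\cU|\,\mathbf 1\{\ip{\HH_t}{\M_s}<1\}\,\HH_t,\qquad
 \M_{s+1}=\Bigl[\frac{s\M_s+(\G-\bm\Xi_s)/\lambda}{s+1}\Bigr]_+,
\]
with $\bm\Xi_s=\OO$ if $\cU$ is empty.
Let $\Q_{k+1}$ be the projection of $\M_m$ onto $\mathcal K$.
\item[Step 2] Make a pass with center $\Q_J$ and window $16\rho_J$, and list its survivors.
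By the ellipsoid method \cite{gls}, find $\Q\in\mathcal K$ with $\tilde P_\lambda(\Q)\le\min_{\mathcal K}\tilde P_\lambda+\lambda\rho^2/2$.
\item[Step 3] Compute $P_\lambda(\Q)$ by one pass.
If it differs from $\tilde P_\lambda(\Q)$, report failure.
Otherwise, return the reduced problem of a pass with center $\Q$ and window $8\rho$.
\end{description}

\begin{theorem}[Screening in Few Passes]\label{thm:alg}
On any dataset in the unit ball, the procedure makes at most $J+3$ passes and fails with probability at most $1/4$, and every screening that it returns is safe.
On the event of Theorem~\ref{thm:survivor}, the returned problem has $O(r^2d^3)$ triplets, where $r=\rank\M^\star$, and the work outside the passes is
\[
 O\bigl(J(1+J\beta^2\kappa^2)(d^3+\log n)\bigr)+\poly(d,\log\Lambda),\qquad\kappa\coloneqq\frac{n^3}{\lambda\sigma^2}.
\]
\end{theorem}

\begin{proof}
\emph{Safety.}
If the test in Step 3 succeeds, then $\tilde P_\lambda\le P_\lambda$ gives
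$P_\lambda(\Q)-P_\lambda(\M^\star)\le\tilde P_\lambda(\Q)-\tilde P_\lambda(\M^\star)\le\lambda\rho^2/2$.
By \eqref{eq:dgb}, $\|\Q-\M^\star\|_F\le\rho$.
The last pass is therefore safe and leaves at most $N_{16\rho}(\M^\star)$ triplets, to which Theorem~\ref{thm:survivor}(ii) applies.

\emph{Success.}
Suppose that $\|\Q_k-\M^\star\|_F\le\rho_k$, as holds for $k=0$.
Then the pass of round $k$ is safe, so $\M^\star$ solves its reduced problem.
Hence the loss over $\cU$ has a subgradient $\bm\Xi^\star$ at $\M^\star$ for which $(\G-\bm\Xi^\star)/\lambda-\M^\star$ is normal to the semi-definite cone at $\M^\star$.
Consequently the update in Step 1 fixes $\M^\star$ when $\bm\Xi_s$ is replaced by $\bm\Xi^\star$.
Projection is nonexpansive, so
\[
 (s+1)\|\M_{s+1}-\M^\star\|_F\le\|s(\M_s-\M^\star)-(\bm\Xi_s-\bm\Xi^\star)/\lambda\|_F.
\]
Square this and take expectations.
The cross term is nonpositive, because the conditional mean of $\bm\Xi_s$ is a subgradient at $\M_s$ and subgradients are monotone.
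Also $\|\bm\Xi_s-\bm\Xi^\star\|_F\le16|\cU|$.
Summing over $s$ gives $\mathbb E\|\M_m-\M^\star\|_F^2\le256|\cU|^2/(\lambda^2m)\le\rho_{k+1}^2/(4J)$.
By Markov's inequality and a union bound over the rounds, $\|\Q_J-\M^\star\|_F\le\rho_J$ with probability at least $3/4$.
In that case the pass of Step 2 is safe, and strong convexity of $\tilde P_\lambda$ gives $\|\Q-\M^\star\|_F\le\rho\le\rho_J$.
Thus $\|\Q-\Q_J\|_F\le2\rho_J$, every eliminated triplet is on its predicted side at $\Q$, and the test succeeds.

\emph{Work.}
Theorem~\ref{thm:survivor}(i) at $\Q_k$ gives $|\cU|=O(n^3\rho_k/\sigma^2)$ for every $k\le J$.
Since $\rho_k\le\beta\rho_{k+1}$, we have $m=O(1+J\beta^2\kappa^2)$.
In Step 2, $|\cU|=O(W)$.
The function $\tilde P_\lambda$ varies by $O(\lambda B^3)$ on $\mathcal K$, so the ellipsoid method needs $O(d^4\log\Lambda)$ iterations.
\end{proof}

\subsection{Computational Cost}

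Suppose that $d$ and $1/\sigma$ are $n^{o(1)}$ and that $\lambda\ge n^{2+\delta}$ for a fixed $0<\delta\le1$.
If the loss is divided by $n^3$, this allows every regularization coefficient down to $n^{-1+\delta}$.
With $\beta=n^{\delta/2}$, the procedure uses $O(1/\delta)$ passes and $n^{2-\delta+o(1)}$ further operations.
Repeating it until it succeeds gives expected time
\[
 O\bigl(n^2(d+\log n)/\delta\bigr),
\]
which is the cost of $O(1/\delta)$ evaluations of the objective by sorting.
The output has exactly the same optimum as the problem on all triplets, and its size is bounded independently of $n$.

For arbitrary $\lambda$, one can instead apply the ellipsoid method of Step 2 to $P_\lambda$ itself, with one pass per subgradient.
This gives the same guarantee on the output deterministically, in $O(d^4\log\Lambda)$ passes.

\section{Summary}

For generic data and the hinge loss, the number of triplets that safe screening must keep is $\Theta((d-r+1)r^2d^2)$ in the worst case at rank $r$, and $\Theta(d^5)$ over all ranks.
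For perturbed data, the sphere rule reaches $O(r^2d^3)$ at inverse polynomial accuracy, although exact identification of the support triplets can require doubly exponential accuracy.
The reduced problem can be found and certified by passes over the pairs.

We have not optimized the constants or the exponent $32$, and we report no experiments.
The lower bound constructions use a number of classes that grows with $d$, and they concern screening as defined in \cite{yoshida}, not other forms of compression.
We do not know whether the matrix $\G$ can be computed exactly in subquadratic time.

\appendix

\section{Proof of Theorem \ref{thm:support}(ii) (Support Triplet Bound)}\label{app:lower}

\subsection{Making a Prescribed Metric Optimal}

\begin{lemma}[Stable Optimum]\label{lem:stable}
Let $X_0$ be a labeled dataset, called the core.
For $X$ near $X_0$, let $\M(X)\succeq\OO$ be continuous and of constant positive rank, and let $\PP(X)$ be the orthogonal projector onto its kernel.
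Suppose that the partition $\cL,\cC,\cR$ of the core triplets at $\M(X)$ does not depend on $X$.
Suppose also that, at $X_0$ and for some $\mu>0$,
\begin{equation}\label{eq:rigid}
 \sum_{t\in\cC}\ip{\HH_t}{\De}^2+\|\PP\De\PP\|_F^2\ge\mu^2\|\De\|_F^2\quad\text{for all symmetric }\De.
\end{equation}
Then, for every $\lambda>0$, one can add instances in new classes so that $\M^\star=\M(X)$ throughout a neighborhood of the enlarged dataset.

Suppose moreover that the following are at most $\poly(d)$: the number and norms of the core instances, $\lambda$, $1/\mu$, $\|\M(X_0)\|_F^{\pm1}$, the Lipschitz constants of $\M(\cdot)$ and $\PP(\cdot)$, and the inverse radius of their domain.
Then so are the number and norms of the new instances and the inverse radius of the neighborhood.
\end{lemma}

\begin{proof}
Put $\M_0=\M(X_0)$.
We use two gadgets, each consisting of a new class of two instances and a new class of one instance.
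Let $\bm w^\top\M_0\bm w\le1/2$.
The classes $\{\bm c,\bm c\}$ and $\{\bm c+\bm w\}$ generate two triplets with $\HH_t=\bm w\bm w^\top$.
The classes $\{\bm c-\bm w,\bm c+\bm w\}$ and $\{\bm c\}$ generate two triplets with $\HH_t=-3\bm w\bm w^\top$.
In both cases $\ip{\HH_t}{\M_0}\le1/2$.
Split the terms of an eigenvalue decomposition into small equal parts.
This shows that any symmetric $\bm S$ is the sum of these matrices $\HH_t$ over at most $d(1+\|\bm S\|_F\|\M_0\|_F)$ gadgets.
We apply this to
\[
 \bm S\coloneqq\lambda\M_0-\sum_{t\in\cL}\HH_t-\frac12\sum_{t\in\cC}\HH_t-\PP\qquad\text{evaluated at }X_0.
\]
Place the centers $\bm c$ along a top eigenvector of $\M_0$, far from each other and from the core.
Then $\ip{\HH_t}{\M_0}\ge2$ whenever the impostor is not in the same group (core or gadget) as the anchor.

Every new triplet has $|\ip{\HH_t}{\M_0}-1|\ge1/2$, so it stays on its side when the enlarged dataset is moved slightly.
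Let $\cL'$ consist of $\cL$ and the triplets inside gadgets, and let
\[
 \bm\Psi\coloneqq\lambda\M(X)-\sum_{t\in\cL'}\HH_t-\frac12\sum_{t\in\cC}\HH_t-\PP(X).
\]
This matrix is continuous in the enlarged dataset and vanishes at the unperturbed one.
Hence, on some neighborhood, $\|\bm\Psi\|_F\le\mu/4$ and \eqref{eq:rigid} holds with $\mu/2$ in place of $\mu$.
The left side of \eqref{eq:rigid} is the squared norm of the adjoint of the map $(\bm b,\bm Z)\mapsto\sum_{t\in\cC}b_t\HH_t+\PP\bm Z\PP$, applied to $\De$.
So $\bm\Psi$ has a preimage $(\bm b,\bm Z)$ of norm at most $1/2$, with $\bm Z$ symmetric.
Now $\alpha_t=1/2+b_t$ and $\bm\Gamma=\PP(\bm I+\bm Z)\PP$ satisfy \eqref{eq:kkt}.

Under the additional assumptions, $\|\bm S\|_F$, the number of gadgets and their spacing are at most $\poly(d)$.
Each quantity whose continuity we used then has Lipschitz constant $\poly(d)$, and it is allowed to change by $1/\poly(d)$.
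This proves the last claim.
\end{proof}

\subsection{Construction}

Let $h\coloneqq\lfloor(d-r)/2\rfloor$, let $\M_0$ be the projector onto the first $r$ coordinates, and let $\PP=\bm I-\M_0$.
The anchors are $\x_0=\bm0$ and the coordinate vectors $\x_a=\bm e_{r+a}$ for $a\in[h]$.
Let $\mathcal M$ be the manifold of positive semi-definite matrices of rank $r$ that annihilate $\bm e_{r+1},\ldots,\bm e_{r+h}$.
Its tangent space at $\M_0$ is
\[
 E=\{\De=\De^\top\mid\PP\De\PP=\OO,\ \De\bm e_{r+a}=\bm0\text{ for }a\in[h]\},
\]
which has dimension $q=r(r+1)/2+r(d-r-h)\ge rd/2$.

Each $\bm v\in\RR^d$ defines the functional $(\De,s)\mapsto\bm v^\top\De\bm v-s$ on $E\times\RR$.
For $c\in\{1,2\}$, let $Z_c\coloneqq\{\bm v\mid\bm v^\top\M_0\bm v=c\}$.
If $\bm v=(\bm u,\bm w)$ with $\bm u\in\RR^r$, then $\bm v^\top\De\bm v=\bm u^\top\De_{11}\bm u+2\bm u^\top\De_{12}\bm w$.
This equals $s$ on all of $Z_c$ exactly when $\De=(s/c)\M_0$.
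So the functionals from $Z_1$ and from $Z_2$ span two different hyperplanes of the dual space, which has dimension $q+1$.
Choose $\lfloor(q+1)/2\rfloor$ independent functionals from $Z_1$, one of them outside the second hyperplane, and complete them to a basis by functionals from $Z_2$.

The chosen points of $Z_1$ are the targets $\x_j$, which get the label of the anchors.
The chosen points of $Z_2$ are the impostors $\x_l$, which get a second label.
We may assume that the projections of these $q+1\ge r+1$ points affinely span $\RR^r$.
For $r=1$ this is automatic.
For $r\ge2$ it is achieved by moving the points slightly within $Z_1$ and $Z_2$, which preserves the basis.

For a nearby dataset $X$, let $\bm A$ be the identity matrix with column $r+a$ replaced by $\x_a-\x_0$ for each $a\in[h]$.
We look for $\M=\bm A^{-\top}\M'\bm A^{-1}$ with $\M'\in\mathcal M$, and for $s\in\RR$, such that
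\[
 d^2_{\M}(\x_0,\x_j)=s\ \text{ for all targets},\qquad d^2_{\M}(\x_0,\x_l)=s+1\ \text{ for all impostors}.
\]
At the original dataset $(\M_0,1)$ is a solution, and the Jacobian in $(\M',s)$ consists of our basis.
The implicit function theorem gives a continuous solution $\M(X)$ of rank $r$.
It annihilates every $\x_a-\x_0$, so all the triplets $(a,j,l)$ with $0\le a\le h$ belong to $\cC(\M(X))$.
Their number is
\[
 (h+1)\Bigl\lfloor\frac{(q+1)^2}4\Bigr\rfloor\ge\frac{d-r+1}2\cdot\frac{r^2d^2}{16}.
\]

We next check \eqref{eq:rigid} at the original dataset, using only these triplets.
Suppose that $\PP\De\PP=\OO$ and that all $\ip{\HH_{ajl}}{\De}$ vanish.
Subtracting the equation of anchor $0$ from that of anchor $a$ gives $(\x_j-\x_l)^\top\De\x_a=0$, by \eqref{eq:H}.
The vector $\De\x_a$ lies in the range of $\M_0$, which is spanned by the projections of the differences $\x_j-\x_l$.
Hence $\De\x_a=\bm0$, and $\De\in E$.
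The equations of anchor $0$ say that all $\x_j^\top\De\x_j$ and $\x_l^\top\De\x_l$ have a common value $s$.
Then our basis annihilates $(\De,s)$, so $\De=\OO$.
Thus \eqref{eq:rigid} holds for some $\mu>0$, at the original dataset and near it.

A continuous function on an open set either vanishes identically or has constant nonzero sign on a nonempty open subset.
Apply this in turn to $\ip{\HH_t}{\M(X)}-1$ for each core triplet.
We obtain an open set on which the partition is constant.
Lemma~\ref{lem:stable}, applied at a point of this set, finishes the proof. \qed

\section{Proof of Theorem \ref{thm:survivor} (Survivor Bound)}\label{app:survivor}

\subsection{Preliminaries}

Since $\Pr[\|\bm g_i\|>\sqrt d+2\sqrt{\ln n}]\le n^{-2}$, all instances lie in the unit ball with probability at least $1-1/n$.
We do not condition on this event.
Instead, we call $t$ an \emph{$\epsilon$-tie} of $\M$ if its three instances lie in the unit ball and $|\ip{\HH_t}{\M}-1|\le\epsilon$.
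The case $r=0$ of the theorem is trivial.

A matrix $\M\succeq\OO$ with rank at most $r$ and $\|\M\|_F\le B$ has the form $\LL^\top\LL$ with $\LL\in\RR^{r\times d}$ and $\|\LL\|_F\le\sqrt{dB}$.
For $\epsilon\le1$, cover this ball of matrices $\LL$ with mesh $\epsilon/(16\sqrt{dB})$.
We get a set $\mathcal N(r,\epsilon)$ of at most $(33dB/\epsilon)^{rd}$ positive semi-definite matrices, such that each such $\M$ is within Frobenius distance $\epsilon/8$ of some $\M^\circ\in\mathcal N(r,\epsilon)$.
Every $\epsilon$-tie of $\M$ is then a $2\epsilon$-tie of $\M^\circ$.

\begin{lemma}[One Free Instance]\label{lem:free}
Fix $\M\succeq\OO$, $0<\epsilon\le1/4$ and the positions of two instances of a triplet, and put $p=9\epsilon/\sigma^2$.
The probability of an $\epsilon$-tie is at most $p$ if the remaining instance is the anchor or the impostor, and at most $\sqrt p$ if it is the target.
\end{lemma}

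\begin{proof}
We may assume that some position of the remaining instance gives an $\epsilon$-tie.

\emph{Anchor.}
By \eqref{eq:H}, $\|\M(\x_j-\x_l)\|\ge3/16$.
So $\ip{\HH_t}{\M}$ is Gaussian with standard deviation at least $3\sigma/8$, and the probability is at most $3\epsilon/\sigma\le p$.

\emph{Target.}
Since $d^2_{\M}(\x_i,\x_l)\ge3/4$, the top eigenvalue $\nu$ of $\M$ is at least $3/16$.
Condition on all components of $\x_j-\x_i$ except the component $z$ along a top eigenvector.
A tie confines $\nu z^2$ to an interval of length $2\epsilon$, and so confines $z$ to a set of measure at most $2\sqrt{2\epsilon/\nu}$.
The density of $z$ is at most $1/(\sqrt{2\pi}\sigma)$, so the probability is at most $3\sqrt\epsilon/\sigma=\sqrt p$.

\emph{Impostor.}
A tie means that $\x_l\in S\coloneqq\{\x\mid\|\x\|\le1,\ |d^2_{\M}(\x_i,\x)-c|\le\epsilon\}$, where $c=1+d^2_{\M}(\x_i,\x_j)\ge1$.
The sets $S_k\coloneqq\x_i+(1-2\epsilon)^k(S-\x_i)$ for $k\ge0$ lie in the unit ball.
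They are disjoint, because $(1-2\epsilon)^2(c+\epsilon)<c-\epsilon$.
The contraction from $S$ to $S_k$ moves points by at most $4k\epsilon$, and it has Jacobian $(1-2\epsilon)^{kd}\ge e^{-4kd\epsilon}\ge e^{-k\epsilon/\sigma^2}$.
The log-density of $\x_l$ is $2/\sigma^2$-Lipschitz on the unit ball.
Hence $\Pr[\x_l\in S_k]\ge e^{-kp}\Pr[\x_l\in S]$.
Summing over $k$ gives $\Pr[\x_l\in S]\le1-e^{-p}\le p$.
\end{proof}

\subsection{Proof of (i)}

If independent variables $Y_k\in[0,b]$ have total mean at most $\mu$, then $\mathbb Ee^{Y_k/b}\le e^{2\mathbb EY_k/b}$ gives
\begin{equation}\label{eq:chernoff}
 \textstyle\Pr[\sum_kY_k>2\mu+bu]\le e^{-u}.
\end{equation}
Fix $\M$, $\epsilon$ and $p$ as in Lemma~\ref{lem:free}, and fix $u>0$ and $A\subseteq[n]$.
For now, count only the $\epsilon$-ties whose anchor is in $A$ and whose other two instances are not.
Let $Y_{il}$ be their number with given anchor and impostor, and put $Y_i=\sum_lY_{il}$ and $Y=\sum_iY_i$.
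We apply \eqref{eq:chernoff} and Lemma~\ref{lem:free} at three levels.
\begin{itemize}
\item Given $\x_i$ and $\x_l$, the targets are independent. So $Y_{il}\le b_1\coloneqq2n\sqrt p+u$, except with probability $e^{-u}$.
\item Given $\x_i$ and its targets, the variables $\min\{Y_{il},b_1\}$ are independent with means at most $np$. So their sum is at most $b_2\coloneqq2n^2p+b_1u$, except with probability $e^{-u}$.
\item Given the instances outside $A$, the variables $\min\{Y_i,b_2\}$ are independent with means at most $n^2p$. So their sum is at most $2n^3p+b_2u$, except with probability $e^{-u}$.
\end{itemize}
Thus, except with probability $3n^2e^{-u}$, no truncation takes effect and $Y\le2n^3p+2un^2p+2u^2n\sqrt p+u^3$.
This implies $Y\le5n^3p+2u^3$.
For $u\le n$ we use $2un\sqrt p\le n^2p+u^2$, and for $u>n$ we use $Y\le n^3$.

A uniformly random $A$ counts each tie with probability $1/8$.
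So for any dataset, it counts at least $1/16$ of the ties with probability at least $1/16$.
Consequently, the total number of $\epsilon$-ties of $\M$ exceeds $16(5n^3p+2u^3)$ with probability at most $48n^2e^{-u}$.

Apply this with window $2\epsilon_k$ and $u=10rd\ln\Lambda$ to every matrix of $\mathcal N(r,\epsilon_k)$, for all $r\in[d]$ and all $\epsilon_k=2^k\sigma^2/n^3\le1/8$ with $k\ge0$.
Each net has at most $\Lambda^{3rd}$ elements, so the total failure probability is at most $\Lambda^{-2}$.
Since $N_\epsilon$ is monotone in $\epsilon$, this proves (i) for $\epsilon\le1/16$.
For larger $\epsilon$, (i) follows from $N_\epsilon\le n^3$.

\subsection{Proof of (ii)}

Put $\tau=\Lambda^{-10}$, $\eta=\Lambda^{-3}$, $\zeta=\eta\tau/16$ and $\epsilon=\Lambda^{-32}$.
We use three properties.
For each one, the probability that it fails while all instances lie in the unit ball is at most $\Lambda^{-2}$.

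\paragraph{(a) Few instances.}
\emph{For all $s\in[d]$ and all $\M'\succeq\OO$ with rank at most $s$ and $\|\M'\|_F\le B$, at most $21sd$ instances occur in $\tau$-ties of $\M'$.}

Otherwise some matrix of $\mathcal N(s,\tau)$ has a list of $7sd$ triplets that are $2\tau$-ties, each containing an instance absent from the earlier ones.
Fix the matrix and the list, and reveal the instances in order of first appearance.
By Lemma~\ref{lem:free}, each triplet contributes a factor of at most $\sqrt{18\tau}/\sigma$ to the probability.
The union bound for a given $s$ is
\[
 \Lambda^{11sd}\bigl(n^3\sqrt{18\tau}/\sigma\bigr)^{7sd}\le\Lambda^{11sd-14sd}\le\Lambda^{-3}.
\]

\paragraph{(b) Forests are spread out.}
\emph{For every forest on $[n]$ with $6d$ edges and every unit vector $\bm u$, some edge $\{j,l\}$ has $|\bm u^\top(\x_j-\x_l)|>\eta$.}

Otherwise all edges have $|\bm u^\top(\x_j-\x_l)|\le2\eta$ for some $\bm u$ in a fixed $\eta/2$-net of the unit sphere, which has at most $\Lambda^{4d}$ points.
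The edges of a forest can be ordered so that each has a new endpoint.
Each edge therefore contributes a factor of at most $2\eta/\sigma$.
The union bound is $\Lambda^{4d}(2n^2\eta/\sigma)^{6d}\le\Lambda^{-2d}$.

\paragraph{(c) Few pinned anchors.}
\emph{Let $1\le s\le r\le d$, $a=\lceil3rd/s\rceil$ and $\M^\circ\in\mathcal N(r,\epsilon)$.
There is no set $A$ of $a$ anchors in which every $i\in A$ has $s$ triplets $(i,j_k,l_k)$ with the following properties:
they are $2\epsilon$-ties of $\M^\circ$;
all $j_k$ and $l_k$ lie outside $A$;
and each $\M^\circ(\x_{j_k}-\x_{l_k})$ is at distance at least $\zeta$ from the span of the preceding such vectors of $i$.}

Fix $\M^\circ$ and the indices, and condition on the instances outside $A$.
This determines the last property, which we may assume to hold.
For each $i\in A$, reveal the coordinates of $\x_i$ along the Gram--Schmidt basis of its $s$ vectors.
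By \eqref{eq:H}, the $k$-th tie confines the $k$-th coordinate to an interval of length at most $2\epsilon/\zeta$ determined by the earlier coordinates.
The probability is thus at most $(\epsilon/(\zeta\sigma))^{as}$.
The union bound for given $r$ and $s$ is
\[
 \Lambda^{33rd}\bigl(n^3\epsilon/(\zeta\sigma)\bigr)^{as}\le\Lambda^{33rd-16as}\le\Lambda^{-15}.
\]

\paragraph{Conclusion.}
Assume that all instances lie in the unit ball and that (a)--(c) hold.
Let $\M$ have rank $r$ and $\|\M\|_F\le B$, and let $V$ be the set of instances in its $\epsilon$-ties.
Obtain $\M'$ by setting the eigenvalues of $\M$ that are at most $\tau/8$ to zero, and let $s\le r$ be its rank.
Since $|\ip{\HH_t}{\M-\M'}|\le\tau/2$, every $\epsilon$-tie of $\M$ is a $\tau$-tie of $\M'$.
If $s=0$ there are none.
Otherwise (a) gives $|V|\le21sd$.

Call an anchor \emph{heavy} if the graph of pairs $\{j,l\}$ in its $\epsilon$-ties contains a forest with $48d$ edges.
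For any other anchor this bipartite graph has fewer than $96d$ non-isolated vertices, and hence at most $(48d)^2$ edges.

We claim that fewer than $14a$ anchors are heavy, where $a=\lceil3rd/s\rceil$.
Choose $Z\subseteq[n]$ uniformly at random.
Of the $48d$ forest edges of a heavy anchor, $12d$ lie inside $Z$ on average.
So at least $6d$ do with probability at least $1/7$.
Independently, the anchor lies outside $Z$ with probability $1/2$.
If the claim fails, there are therefore a set $Z$ and $a$ anchors outside it, each having a forest of $6d$ tie edges inside $Z$.

Let $\M^\circ\in\mathcal N(r,\epsilon)$ approximate $\M$.
Its top $s$ eigenvalues are at least $\tau/16$.
For each of the $a$ anchors we select $s$ edges greedily.
While fewer than $s$ have been selected, the span of the top $s$ eigenvectors of $\M^\circ$ contains a unit vector $\bm u$ orthogonal to all the selected vectors $\M^\circ(\x_j-\x_l)$.
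We have $\|\M^\circ\bm u\|\ge\tau/16$.
Applying (b) to the direction of $\M^\circ\bm u$ gives an edge with $|\bm u^\top\M^\circ(\x_j-\x_l)|\ge\zeta$, which we select next.
The result contradicts (c), and this proves the claim.

Since $a\le4rd/s$,
\[
 N_\epsilon(\M)\le|V|(48d)^2+14a|V|^2=O(sd^3+rsd^3)=O(r^2d^3).
\]
The total failure probability for (i) and (ii) is at most $1/n+4\Lambda^{-2}\le2/n$. \qed

\section{Proof of Theorem \ref{thm:margin} (Doubly Exponential Margins)}\label{app:margin}

\paragraph{A planar linkage.}
A \emph{bar} is a pair of vertices at distance exactly one.
Let $\bm p_0,\bm p_1,\bm p_2$ be a triangle of the unit triangular lattice, and let $\bm o_k\coloneqq2\bm p_k-\bm p_{k+1}$.
The indices of $\bm p$ and $\bm o$ are read modulo $3$.
Take the lattice hexagon with center $\bm o_0$ and radius $R$, where $R$ is a large integer constant.
Add a copy of it rotated about $\bm o_0$ by $\theta_0=2\arcsin(1/(2R))$.
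We call the union the \emph{base}.
Each hexagon is triangulated by bars.
The two share the vertex $\bm o_0$, and a corner and its image form a bar whose line misses $\bm o_0$.
The base is therefore infinitesimally rigid: every velocity field that preserves its bar lengths to first order is a rigid motion.

Let $\bm z_k$ be $\bm p_k$ rotated about $\bm o_k$ by an angle $\theta_k$, so that $\bm z_0$ is a vertex of the base.
Define $\theta_{k+1}$ as the solution near zero of $\|\bm z_{k+1}-\bm z_k\|^2=1$.
As a function of $(\theta_k,\theta_{k+1})$, the left side equals
\begin{equation}\label{eq:cos}
 \|\bm p_{k+1}-\bm z_k\|^2=5-4\cos\theta_k
\end{equation}
when $\theta_{k+1}=0$, and its derivative in $\theta_{k+1}$ at the origin is $\pm\sqrt3$.
The implicit function theorem gives $|\theta_{k+1}|=(2/\sqrt3)\theta_k^2+O(|\theta_k|^3)$.
For large $R$ we obtain $\theta_k^2\le|\theta_{k+1}|\le2\theta_k^2$, and hence $0<2|\theta_k|\le2^{-2^k}$.
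Add $\bm z_1,\ldots,\bm z_m$ to the base.

\paragraph{The core.}
Give every vertex a twin at the same position, and let each pair of twins be a class.
Denote the positions of all resulting vertices by $\bm v_0,\ldots,\bm v_d$.
Every sufficiently large odd $d$ arises in this way, with $m\ge d/3$.
The core $X_0$ consists of $\x_0=\bm0$ and $\x_a=\bm e_a$ for $a\in[d]$.
For $X$ near $X_0$, there is a unique $\LL\in\RR^{2\times d}$ with $\LL(\x_a-\x_0)=\bm v_a-\bm v_0$ for all $a$.
Put $\M(X)=\LL^\top\LL$.
A core triplet with anchor $a$ and impostor $b$ has $\ip{\HH_t}{\M(X)}=\|\bm v_a-\bm v_b\|^2$.
So the partition does not depend on $X$, and $\cC$ corresponds to the bars.
Both singular values of $\LL$ lie between a positive constant and $O(\sqrt d)$.
Hence $\M(X)$ and $\PP(X)$ are $\poly(d)$-Lipschitz on a neighborhood of radius $1/\poly(d)$.

\paragraph{Condition \eqref{eq:rigid}.}
Suppose that the left side of \eqref{eq:rigid} is at most $1$ at $X_0$.
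Write $\De=\PP\De\PP+\LL^\top\bm E+\bm E^\top\LL$ with $\bm E\in\RR^{2\times d}$, and regard $\bm u_a\coloneqq\bm E\x_a$ as the velocity of vertex $a$.
Twins have equal positions and $\|\HH_t\|_F\le4$, so every bar satisfies
\[
 |(\bm v_a-\bm v_b)^\top(\bm u_a-\bm u_b)|\le3.
\]
We may subtract a constant from all velocities.
We may also replace $\bm E$ by $\bm E+\bm\Omega\LL$ with $\bm\Omega$ skew-symmetric, which does not change $\De$.
The base is a fixed infinitesimally rigid framework, so we can thereby make its velocities $O(1)$.

The bar from $\bm o_k$ to $\bm z_k$ bounds the component of $\bm u(\bm z_k)$ in its direction by $O(1)$.
The bar from $\bm z_k$ to $\bm z_{k+1}$ deviates from this direction by an angle of at most $c|\theta_k|$, where $c$ does not depend on $R$.
The bars from $\bm z_{k+1}$ to $\bm z_k$ and to $\bm o_{k+1}$ meet at an angle close to $60^\circ$.
For large $R$ it follows that $\|\bm u(\bm z_{k+1})\|\le O(1)+\frac12\|\bm u(\bm z_k)\|$, so all these velocities are $O(1)$.
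Each added twin has bars to two original vertices at an angle close to $60^\circ$, so its velocity is $O(1)$ as well.
The columns of $\bm E$ are $\bm u_a-\bm u_0$.
Thus $\|\De\|_F\le1+2\|\LL\|_F\|\bm E\|_F=O(d)$, and \eqref{eq:rigid} holds with $\mu=\Omega(1/d)$.

\paragraph{Conclusion.}
Apply Lemma~\ref{lem:stable} with $\lambda=1$.
It gives $n\le\poly(d)$ instances of norm at most $\poly(d)$, such that $\M^\star=\M(X)$ whenever each instance moves by at most some $1/\poly(d)$.
Dividing all instances by a factor $A\le\poly(d)$ puts them in the ball of radius $1/2$.
If we also replace $\lambda$ by $A^{-4}$, the values $\ip{\HH_t}{\M^\star}$ do not change.
We take these points as the centers.
For a sufficiently small $\sigma=1/\poly(d)$, all perturbations stay within the allowed distance with probability at least $1-1/n$.
Consider the triplet whose anchor is $\bm z_m$, whose target is its twin, and whose impostor is $\bm p_{m+1}$.
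By \eqref{eq:cos},
\[
 0<\ip{\HH_t}{\M^\star}-1=4-4\cos\theta_m\le2\theta_m^2\le2^{-2^{d/3}}.
\]
This completes the proof. \qed

\end{document}
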